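# What the Modified EM Algorithm Estimates in Sparse Finite Mixtures of Varying Coefficient Regressions

Claude

*Autonomous unpublished manuscript*

SUMMARY: Finite mixtures of varying coefficient regressions (FM-VCR) are studied through a local-kernel likelihood, but they are fitted by a modified EM algorithm in which all local fits share one E-step. The output is then treated as the local likelihood estimator. We ask what it actually is. For sparse Gaussian models with a group SCAD or MCP penalty, we prove that the algorithm converges geometrically from a fixed neighbourhood of the truth, and we find the asymptotic distribution of its limit. The limit lacks the oracle property. Along a direction in which a fraction $r$ of the information is missing, it smooths with the kernel $(1-r)\sum_{k\ge0}r^kK^{*(k+1)}$ in place of $K$. Recovering the sparse model can require a tuning parameter of order $h^{3/2}$, which exceeds the customary $(nh)^{-1/2}$ at the usual bandwidth. One Newton step restores the oracle property. Finally, in the symmetric two-component model, the shared E-step aligns labels only within each hill of the density of the index variable. Across a valley, however shallow, a label switch can persist forever.

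KEYWORDS: EM algorithm, equivalent kernel, label switching, local-kernel likelihood, missing information, oracle property

## 1. Introduction

In an FM-VCR model, the mixing proportions, regression coefficients and variances are unknown functions of an index variable $U$ (Huang et al., 2018). They are estimated by maximizing a kernel-weighted likelihood at each value of $U$. Separate maximizations need not label the components consistently. The standard remedy is the modified EM algorithm of Huang and Yao (2012) and Huang et al. (2013). It computes each observation's membership probabilities once per iteration, at that observation's own index value, and uses them in every local M-step.

Khalili et al. (2023) added a group penalty for variable selection. They state sparsity, asymptotic normality and an oracle property for a local maximizer of the penalized local likelihood, and they compute their estimator by the modified EM algorithm. The shared E-step, however, is not the E-step of that likelihood. This raises the question of whether the estimator that is computed has the properties of the estimator that is analyzed.

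The closest results we know are those of Huang and Yao (2012) and Huang et al. (2013), who show that the unpenalized algorithm has the ascent property in an asymptotic sense. That property does not identify the limit on the scale of its standard error. Recent work still pairs the algorithm with a local likelihood (Skhosana and Yao, 2026), including for confidence bands and tests (Zhao et al., 2026). Skhosana et al. (2024) propose a different way of aligning labels. Statistical guarantees for EM iterates are available for constant coefficients (Balakrishnan et al., 2017; Wang et al., 2023). In density and intensity estimation, EM with a smoothing step (Silverman et al., 1990) has been related to roughness penalties (Nychka, 1990) and to local likelihood (Fan et al., 2011). We are not aware of a convergence theorem or a limit distribution for the modified EM algorithm in FM-VCR models, with or without a penalty.

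In this paper we provide both (Theorems 1 and 2). We also find the order of the tuning parameter that the algorithm needs (Theorem 3), give a correction with the oracle property (Theorem 4), and describe how labels propagate in a basic model (Theorem 5).

## 2. Sparse FM-VCR models and the modified EM algorithm

Let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be a random sample, where $U$ has density $m$ on $[0,1]$ and $X\in\mathbb R^d$. Write $V=(X,Y)$. Given $(X,U)=(x,u)$, the response has density
$$\sum_{j=1}^C\pi_j(u)\,N\{y;\,x^\top\beta_j(u),\,\phi_j(u)\},\qquad C\ge2. \tag{1}$$
The vector $\psi$ collects $\pi_1,\dots,\pi_{C-1}$, the $\phi_j$ and the $\beta_j$. Its true value is $\psi^0(u)$. We partition $\psi=(\psi_1,\psi_2)$, where $\psi_2$ holds the *null* coefficients, those with $\beta^0_{jl}\equiv0$. Subscripts 1 and 2 on matrices refer to this partition.

Let $l(V;a)$ be the logarithm of (1) at the parameter value $a$, and let $K_h(t)=K(t/h)/h$. The local log-likelihood is
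$$\ell_n(u;a)=n^{-1}\sum_iK_h(U_i-u)\,l(V_i;a).$$
The oracle estimator $\hat\psi_{\rm orc}(u)$ maximizes $\ell_n\{u;(a_1,0)\}$ over a small fixed ball around $\psi^0_1(u)$.

Let $p_\lambda$ be the SCAD (Fan and Li, 2001) or MCP (Zhang, 2010) penalty, and put $\|f\|_n^2=n^{-1}\sum_if(U_i)^2$. The algorithm of Khalili et al. (2023, Section 5 and Web Appendix F.2.2) maps a function $\psi$ to $\psi^+$ as follows.

**E-step.** Compute $w_{ij}=w_j\{V_i;\psi(U_i)\}$, where $w_j(V;a)$ is the posterior probability of component $j$ under $a$.

**M-step.** With $k_{ij}(u)=n^{-1}w_{ij}K_h(U_i-u)$, $H_j=\sum_ik_{ij}X_iX_i^\top$ and $A_j=\sum_ik_{ij}X_iY_i$, set at each $u$
$$\pi_j^+=\frac{\sum_ik_{ij}}{\sum_{i,j'}k_{ij'}},\qquad \beta_j^+=(H_j+\phi_jD_j)^{-1}A_j,\qquad \phi_j^+=\frac{\sum_ik_{ij}(Y_i-X_i^\top\beta_j^+)^2}{\sum_ik_{ij}}. \tag{2}$$
Here $D_j={\rm diag}_l\{p'_\lambda(\|\beta_{jl}\|_n)/\|\beta_{jl}\|_n\}$ comes from the local quadratic approximation of the penalty. A coefficient with zero norm has an infinite entry in $D_j$ and stays at zero. We evaluate (2) at all $u\in[0,1]$, which does not change its values at the $U_i$. The iterates are denoted by $\psi^{(k)}$.

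## 3. Large-sample theory

Let $I(u)$ be the Fisher information of one observation given $U=u$. Let $J(u)$ be the same quantity when the component label is observed. The missing information $M=J-I$ is positive semidefinite (Louis, 1982).

The matrix $R=J_{11}^{-1}M_{11}$ is the usual EM rate matrix of the true submodel (Dempster et al., 1977). At each $u$, choose an eigenbasis with
$$Rv_s=r_sv_s,\qquad v_s^\top I_{11}v_{s'}=1\{s=s'\},$$
so that $I_{11}^{-1}=\sum_sv_sv_s^\top$. The $r_s\in[0,1)$ are the fractions of missing information. They are not all zero, because the data never determine the label.

Put $\mathcal K_2=\int t^2K(t)dt$ and $\xi=\{\log n/(nh)\}^{1/2}$. The bandwidth satisfies $h\asymp n^{-\alpha}$ with $1/5\le\alpha<1$. Theorems 1–4 assume the conditions in Appendix A. All proofs are in Appendix B.

**THEOREM 1:** *(Convergence and sparsity) There are constants $\delta^*,c,c_1>0$ and $\varrho<1$ such that the following holds with probability tending to one. The algorithm has a fixed point $\hat\psi=(\hat\psi_1,0)$, not depending on $\lambda$, with*
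$$|\hat\psi(u)-\psi^0(u)|\le c\{\xi+h\varrho^{\min(u,1-u)/h}\},\qquad u\in[0,1].$$
*Let $\mathcal N$ be the set of functions with $\|\psi-\psi^0\|_\infty\le\delta^*$ and Lipschitz constant at most $1/h$. If $\lambda\ge c_1(\xi+h^{3/2})$, then for every $\psi^{(0)}\in\mathcal N$ and every $k$,*
$$\|\psi^{(k)}-\hat\psi\|_\infty\le c\,n\,\varrho^k .$$

The radius $\delta^*$ does not shrink with $n$, and the starting value may depend on the data. No separation of the components is needed beyond nonsingularity of $I$.

To describe the limit, define the probability density
$$K_r=(1-r)\sum_{k\ge0}r^kK^{*(k+1)},\qquad 0\le r<1,$$
where $K^{*k}$ is the $k$-fold convolution, and put $\nu(r)=\int K_r^2$. Let $\Delta_c(t;u)$ be the mean, given $U=t$, of block 1 of the complete-data score evaluated at $\psi^0(u)$. With primes on $\Delta_c$ denoting derivatives in $t$, set
$$\mathcal B_c(u)=\tfrac12\mathcal K_2\{\Delta_c''(u;u)+2\Delta_c'(u;u)\,m'(u)/m(u)\}.$$

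**THEOREM 2:** *(Limit distribution) Fix $u\in(0,1)$, and evaluate all quantities at $u$.*

*(i) Asymptotic normality:*
$$\sqrt{nh}\,\big(\hat\psi_1-\psi_1^0-h^2I_{11}^{-1}\mathcal B_c\big)\ \to\ N\Big(0,\ m^{-1}\sum_s\nu(r_s)\,v_sv_s^\top\Big).$$

*(ii) Failure of the oracle property: for a bounded nonrandom sequence $d_n$,*
$$\sqrt{nh}\,\big(\hat\psi_1-\hat\psi_{\rm orc}\big)-d_n\ \to\ N\Big(0,\ m^{-1}\sum_s\|K_{r_s}-K\|_2^2\,v_sv_s^\top\Big),$$
*and this covariance matrix is not zero.*

*(iii) The function $\nu$ decreases strictly from $\nu(0)=\int K^2$, and $\nu(r)\sim\{(1-r)/(8\mathcal K_2)\}^{1/2}$ as $r\to1$.*

The oracle has asymptotic covariance $m^{-1}\nu(0)\sum_sv_sv_s^\top$. The customary formula therefore overstates the variance of the computed estimator, by a factor that is unbounded as $r_s\to1$.

The bias changes as well. With observed labels it would be $h^2J_{11}^{-1}\mathcal B_c$. The algorithm multiplies the coordinate of this vector along $v_s$ by $1/(1-r_s)$.

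Since $K_r$ has second moment $\mathcal K_2/(1-r)$, the algorithm in effect uses the bandwidth $h/\sqrt{1-r_s}$ along $v_s$. When the $r_s$ differ, no rescaling of $h$ undoes this. The matrix $R$ governs only the speed of ordinary EM, but here it also determines the estimator.

The sparsity condition of Khalili et al. (2023) is $\sqrt{nh}\,\lambda\to\infty$. The next result shows that the extra term $h^{3/2}$ in Theorem 1 cannot be removed. Let
$$G=J_{21}-I_{21}I_{11}^{-1}J_{11}.$$

**THEOREM 3:** *(Necessary size of the tuning parameter) Let $\alpha<1/3$. Suppose that at $u=0$ or $u=1$ the vector $G(u)\psi_1^{0\prime}(u)$ has a nonzero entry, corresponding to the null coefficient $\beta_{jl}$. Then there are $c_2,c_3>0$ such that, if $\lambda\le c_2h^{3/2}$, the following holds with probability tending to one. Every run started in $\mathcal N$ satisfies*
$$\limsup_{k\to\infty}\|\psi_2^{(k)}\|_\infty\ge c_3h,$$
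*unless $\beta_{jl}^{(k)}$ is exactly zero at all $n$ design points for some finite $k$.*

The exception is needed because an exact zero is absorbing in (2).

For $1/5\le\alpha<1/4$ we have $\xi=o(h^{3/2})$, so Theorems 1 and 3 match up to constants. At $h\asymp n^{-1/5}$ the threshold is $n^{-3/10}$ rather than $n^{-2/5}$. The search range $\lambda\le3n^{-0.35}$ used by Khalili et al. (2023) eventually lies below it. The cause is boundary bias in the nonzero functions, which leaks through the shared E-step into the scores of the null coefficients.

The hypothesis can hold even with independent covariates. Take $C=d=2$, $X$ standard normal and independent of $U$, $\phi_j^0=1$, $\beta_1^0=(b_1(u),0)$ and $\beta_2^0=(0,b_2(u))$, with $b_1,b_2>0$. Then $J_{21}=0$. The entry of $I_{21}$ for the pair $(\beta_{12},\beta_{22})$ is
$$E\{w_1w_2X_2^2(Y-b_1X_1)(Y-b_2X_2)\mid U=u\},$$
which tends to $\pi_1\pi_2$ as $b_1,b_2\to0$. Hence $G(0)\ne0$ when $b_1(0)$ and $b_2(0)$ are small. The hypothesis then holds for all slopes $\psi_1^{0\prime}(0)$ outside a proper subspace.

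## 4. Computational strategies

**Restoring the oracle property.** The limit $\hat\psi$ has the correct zeros and aligned labels. It can therefore start a one-step estimator in the manner of Fan and Chen (1999). With derivatives taken in the selected coordinates only, let
$$\tilde\psi_1(u)=\hat\psi_1(u)-\big[\ell_n''\{u;\hat\psi(u)\}\big]^{-1}\ell_n'\{u;\hat\psi(u)\}.$$

**THEOREM 4:** *(Oracle property after one step) We have $\|\tilde\psi_1-\hat\psi_{\rm orc}\|_\infty=O_p(h^2+\xi^2)=o_p(\xi)$. On compact subsets of $(0,1)$ the difference is $O_p(\xi^2)=o_p\{(nh)^{-1/2}\}$.*

**Initial values and labels.** Theorem 1 assumes that the starting labels are aligned. To see whether the algorithm aligns them itself, consider $Y=\pm bX+\epsilon$ with a constant $b>0$. The sign is equally likely to be positive or negative, $\epsilon$ is standard normal, and $X$ has all moments with $EX^2>0$. The sign, $\epsilon$, $X$ and $U$ are independent.

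We fit $\beta_1=-\beta_2=\theta(u)$, with known proportions and variances and no penalty. With $W_i=X_iY_i$, the modified EM update is
$$\mathcal T\theta(u)=\frac{\sum_iK_h(U_i-u)\,W_i\tanh\{\theta(U_i)W_i\}}{\sum_iK_h(U_i-u)\,X_i^2}.$$

**THEOREM 5:** *(Each mode of the design sets its own labels) Assume (KC) with $\alpha<1/3$, and let $m$ be as in (RC.1). Suppose that $m'>0$ on $(u_-,u^*)$ and $m'<0$ on $(u^*,u_+)$, where $u_-<u^*<u_+$. For every small $\eta>0$ there is $c$ such that the following holds with probability tending to one. For every starting function with $\theta^{(0)}\ge\eta$ on $[u^*-\eta,u^*+\eta]$, whatever its values elsewhere,*
$$|\theta^{(k)}(u)-b|\le ch\qquad\text{for all }k\ge ch^{-2}\text{ and }u\in[u_-+\eta,\,u_+-\eta].$$
*The same holds with $-\theta$ in place of $\theta$.*

If $m$ has a single hill, label switches away from its mode are expelled from the interior. If $m$ has several hills, each keeps the labelling given to it at its mode. With two hills and a start of opposite signs at the two modes, the fit stays near $b$ on one hill and near $-b$ on the other forever. A constant effect is then reported as one that reverses sign. This happens however far apart the components are and however shallow the valley is.

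The mechanism resembles the trapping of hybrid zones in troughs of population density (Barton, 1979). Our proof adapts the subsolution method of Fife and McLeod (1977). It uses a standing wave of the kind studied by De Masi et al. (1994).

## 5. Discussion

Sharing the E-step changes the bias, the variance and the selection threshold at first order. Inference that relies on local likelihood theory should therefore use the corrected estimator of Theorem 4, or else the formulas of Theorem 2. A fitted crossing of component curves near a trough of the design density should be checked by refitting with the labels exchanged on one side.

Theorems 1–4 cover Gaussian components, local constant fitting, and fixed $C$ and $d$. Theorem 5 relies on order preservation, and we have not proved it for general FM-VCR models. All results are asymptotic, and we report no simulations. Local linear fitting and the effect of $K_r$ on generalized likelihood ratio tests remain to be studied.

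## Appendix A. Regularity conditions

**(RC.1)** The functions $m$ and $\psi^0$ are twice continuously differentiable on $[0,1]$. The functions $m$, $\pi_j^0$ and $\phi_j^0$ are positive there.

**(RC.2)** Given $U=u$, $X$ has a density with respect to a $\sigma$-finite measure, so discrete covariates are allowed. This density is twice continuously differentiable in $u$. It and its two derivatives are dominated by one function of $x$ with finite moments of all orders.

**(RC.3)** $I(u)$ is positive definite for all $u\in[0,1]$.

**(KC)** $K$ is a continuous symmetric density, positive exactly on $(-1,1)$, nonincreasing on $[0,1]$, and $C^2$ on $[-1,1]$. The Epanechnikov kernel is an example. Also $h\asymp n^{-\alpha}$ with $1/5\le\alpha<1$, so that $h^2=o(\xi)$.

**(PC)** $0<\lambda\to0$, and the concavity parameter $\gamma$ of the penalty is fixed. We use only that $0\le p'_\lambda\le\lambda$, that $p'_\lambda\ge\lambda/2$ on $(0,\lambda/2]$, and that $p'_\lambda=0$ on $[\gamma\lambda,\infty)$.

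## Appendix B. Proofs

Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $u$, $k$ or the starting value, and $n$ is always large. Let $[f]$ be $h$ times the Lipschitz constant of $f$, and let $\|f\|_{(u)}=\sup_{|t-u|\le h}|f(t)|$. Define
$$\kappa(u)=\int_0^1K_h(t-u)dt,\qquad Pf(u)=\frac1{\kappa(u)}\int_0^1K_h(t-u)f(t)dt,$$
$$\mu(u)=\frac1{\kappa(u)}\int_0^1K_h(t-u)(t-u)dt .$$
Then $1/2\le\kappa\le1$, $|\mu|\le h$, and $\mu=0$ on $[h,1-h]$.

**LEMMA 1:** *Let $Z=Z(V,U)$ satisfy $|Z|\le c(1+|V|)^c$. With probability at least $1-n^{-2}$, simultaneously for all intervals $\mathcal I\subset[0,1]$ of length at most $2h$ and all Lipschitz $f$ on $\mathcal I$,*
$$\Big|\frac1{nh}\sum_{U_i\in\mathcal I}f(U_i)Z_i-\frac1h\int_{\mathcal I}f(t)E(Z\mid U=t)m(t)dt\Big|\lesssim\xi\big(\sup_{\mathcal I}|f|+[f]\big).$$
*The implied constant depends on $Z$ only through $c$.*

*Proof.* We may assume $Z\ge0$. Take $f=1$ first. By monotonicity it suffices to treat the $O(n^2)$ intervals with endpoints in $n^{-1}\mathbb Z$, at a cost $O\{1/(nh)\}$.

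Truncate $Z$ at $n^{(1-\alpha)/4}$. All moments are finite, so this alters no observation with probability $1-o(n^{-2})$ and alters the means by $o(1/n)$. Each sum has variance $O(nh)$. Bernstein's inequality bounds its deviation by a multiple of $(nh\log n)^{1/2}$, outside probability $2n^{-5}$. A union bound completes the case $f=1$. The general case follows by integration by parts. ∎

Let $S(V;a,a')$ be the complete-data score at $a$, averaged over the label with weights $w_j(V;a')$. At $a=a'=\psi^0(u)$, direct differentiation gives
$$S=l',\qquad E(\partial_aS\mid U=u)=-J(u),\qquad E(\partial_{a'}S\mid U=u)=M(u). \tag{B.1}$$
Define
$$S_n(u;a,\psi)=n^{-1}\sum_iK_h(U_i-u)\,S\{V_i;a,\psi(U_i)\},\qquad \zeta(u)=S_n\{u;\psi^0(u),\psi^0\}.$$

Near the range of $\psi^0$, the functions $w_j$, $l$, $S$ and their derivatives up to order three are bounded by one polynomial in $|V|$, which we call the envelope. Until the proof of Theorem 5, deterministic bounds refer to an event of probability tending to one on which two things hold. First, Lemma 1 holds for $Z=1$, for the envelope, and for the finitely many functions evaluated at $\psi^0(U)$ that appear below. Second, $\|\beta^0_{jl}\|_n$ is bounded away from zero for each nonnull coefficient.

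**LEMMA 2:** *Let $f=\psi-\tilde\psi$. Suppose that $|a-\psi^0(u)|$, $|\tilde a-\psi^0(u)|$, $\|\psi-\psi^0\|_{(u)}$ and $\|\tilde\psi-\psi^0\|_{(u)}$ are at most $\eta$, where $\eta$ is below a small fixed constant. Then, at $u$,*
$$S_n(u;a,\psi)-S_n(u;\tilde a,\tilde\psi)=m\kappa\{-J(a-\tilde a)+M\,Pf\}+O\big\{(\eta+h+\xi)(|a-\tilde a|+\|f\|_{(u)})+\xi[f]\big\}.$$
*Moreover $\zeta=m\kappa\mu J\psi^{0\prime}+O(\xi)$.*

*Proof.* Apply the mean value theorem to each summand, and replace the derivatives of $S$ by their values at $(\psi^0(U_i),\psi^0(U_i))$. The envelope bounds the total error by $O\{(\eta+h)(|a-\tilde a|+\|f\|_{(u)})\}$. Now use Lemma 1, (B.1), and the Lipschitz continuity of $mJ$ and $mM$.

For $\zeta$, put $l_i'=l'\{V_i;\psi^0(U_i)\}$, which has conditional mean zero given $U_i$. Then $S\{V_i;\psi^0(u),\psi^0(U_i)\}$ equals $l_i'+\partial_aS\cdot\{\psi^0(u)-\psi^0(U_i)\}$, up to $O(h^2)$ times the envelope. Apply Lemma 1 and $h^2=o(\xi)$. ∎

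Write $|x|_{J(u)}=\{x^\top J(u)x\}^{1/2}$ and $\|f\|_J=\sup_u|f(u)|_{J(u)}$. This norm is equivalent to $\|f\|_\infty$. Let
$$\mathcal F=\{\psi:\|\psi-\psi^0\|_J\le\delta,\ [\psi]\le L\},\qquad \mathcal F_0=\{\psi\in\mathcal F:\psi_2=0\}.$$
For small $\delta$, every nonnull coefficient of $\psi\in\mathcal F$ has norm above $\gamma\lambda$, so its entry in $D_j$ is zero. On $\mathcal F_0$ the update is therefore the unpenalized update of the true submodel, which we denote by $T$.

**LEMMA 3:** *There is $L\ge1$ such that the following hold for all small $\delta$, with constants not depending on $\delta$.*

*(a) If $\psi\in\mathcal F$, then $\|\psi^+-\psi^0\|_\infty\lesssim\delta$ and $[\psi^+]\le L$.*

*(b) On $\mathcal F_0$, $\|T\psi-T\tilde\psi\|_\infty+[T\psi-T\tilde\psi]\lesssim\|\psi-\tilde\psi\|_\infty$. Also $[T\psi^0]\lesssim h+\xi$.*

*(c) If $\psi\in\mathcal F$ and $(\psi_1,0)\in\mathcal F_0$, then $\|\psi^+-T(\psi_1,0)\|_\infty\lesssim\|\psi_2\|_\infty+\|\psi_2^+\|_\infty$.*

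*Proof.* Let $Q(u;\psi)$ collect the moments $\sum_ik_{ij}(u)(1,X_iX_i^\top,X_iY_i,Y_i^2)$ for $j\le C$. Let $Q^0(u)$ collect $m(u)E\{w_j(1,XX^\top,XY,Y^2)\mid U=u\}$, with $w_j$ evaluated at the truth. Lemma 1, applied with $K$ and with $K'$, gives
$$Q(\cdot;\psi^0)=\kappa Q^0+O(h+\xi),\qquad h\,\partial_uQ(\cdot;\psi^0)=h\kappa'Q^0+O(h+\xi)\ \text{ a.e.} \tag{B.2}$$
The envelope gives
$$\|Q(\cdot;\psi)-Q(\cdot;\tilde\psi)\|_\infty+[Q(\cdot;\psi)-Q(\cdot;\tilde\psi)]\lesssim\|\psi-\tilde\psi\|_\infty. \tag{B.3}$$
In particular, $H_j$ is uniformly positive definite on $\mathcal F$, since $J\succeq I\succ0$.

(a) As $D_j\beta_j^0=0$,
$$\beta_j^+-\beta_j^0=(H_j/\phi_j+D_j)^{-1}\cdot(A_j-H_j\beta_j^0)/\phi_j .$$
The matrix $D_j$ is nonnegative and constant in $u$. Whatever its size, the first factor is $O(1)$ with $[\,\cdot\,]\lesssim1+L$. The second factor is $O(\delta)$ with $[\,\cdot\,]\lesssim1+\delta L$. The updates $\pi_j^+$ and $\phi_j^+$ are smooth functions of $(Q,\beta_j^+)$, and they equal the true values at $(\kappa Q^0,\beta_j^0)$.

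Hence $\|\psi^+-\psi^0\|_\infty\lesssim\delta$ and $[\psi^+]\le c(1+\delta L)$, with $c\ge1$ free of $\delta$ and $L$. Take $L=2c$ and $\delta\le1/L$.

(b) We have $T\psi=\Phi\{Q(\cdot;\psi)\}$, where $\Phi$ is smooth and homogeneous of degree zero. The first claim follows from (B.3). The second follows from (B.2) and Euler's identity $\nabla\Phi(\kappa Q^0)\,Q^0=0$.

(c) By the unpenalized rows of (2), $\psi^+(u)$ is a smooth function of $Q(u;\psi)$ and $\psi_2^+(u)$. This function equals $\Phi$ when $\psi_2^+=0$. Apply (B.3). ∎

### Proof of Theorem 1

For $\psi\in\mathcal F$, let $g(u)=S_n\{u;\psi^+(u),\psi\}$. By (2), block 1 of $g$ is zero. For a null coefficient with $\|\beta_{jl}\|_n>0$,
$$p'_\lambda(\|\beta_{jl}\|_n)\,\beta^+_{jl}=\|\beta_{jl}\|_n\,(\phi_j^+/\phi_j)\,g_{jl}. \tag{B.4}$$
Let $\rho_0<1$ be the supremum over $u$ of the largest eigenvalue of $J^{-1}M$. Fix $\rho\in(\rho_0,1)$, and put $\varrho=(1+\rho)/2$ and $N=\lceil\log n/\log(1/\rho)\rceil$. Steps 1–3 do not use the lower bound on $\lambda$.

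**Step 1: (Approach to the truth)** Let $e=\psi-\psi^0$ and $e^+=\psi^+-\psi^0$. By (B.4), $e^+(u)^\top g(u)\ge0$.

Expand $g$ by Lemma 2, with $(\tilde a,\tilde\psi)=(\psi^0(u),\psi^0)$ and $\eta\lesssim\delta$, and use $x^\top My\le\rho_0|x|_J|y|_J$. The operator $P$ averages over a window on which $J$ varies by a factor $1+O(h)$. Fixing $\delta$ small enough, we obtain
$$|e^+(u)|_{J(u)}\le\rho\sup_{|t-u|\le h}|e(t)|_{J(t)}+O\{\xi+|\mu(u)|\}.$$
With Lemma 3(a), this shows that the update preserves $\mathcal F$ and $\mathcal F_0$. Choose $\delta^*$ so that $\mathcal N\subset\mathcal F$.

When the inequality is iterated, the term $\mu$ reaches $u$ only after $\min(u,1-u)/h-1$ steps. Thus for $k\ge N$,
$$|\psi^{(k)}(u)-\psi^0(u)|\lesssim\varepsilon(u):=\xi+h\rho^{\min(u,1-u)/h}. \tag{B.5}$$
Every interval of length $h$ contains $O(nh)$ design points, so $\|\varepsilon\|_n\lesssim\xi+h^{3/2}$.

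**Step 2: (The fixed point)** Let $\psi,\tilde\psi\in\mathcal F_0$, $f=\psi-\tilde\psi$ and $f^+=T\psi-T\tilde\psi$. The vector $f^+(u)$ is orthogonal to both of the corresponding scores $g(u)$. Lemma 2, used as in Step 1, gives
$$\|f^+\|_J\le\rho\|f\|_J+O(\xi[f]).$$
Lemma 3(b) gives $[f^+]\lesssim\|f\|_J$. So $T$ contracts the norm $\|f\|_J+\xi^{1/2}[f]$ by the factor $\rho+O(\xi^{1/2})\le\varrho$.

The set $\mathcal F_0$ is complete in this norm, so $T$ has a unique fixed point $\hat\psi$ in it. Using Lemma 3(b) for the first iteration,
$$\|T^k\psi-T^k\tilde\psi\|_\infty\lesssim\varrho^k\|\psi-\tilde\psi\|_\infty. \tag{B.6}$$
Put $\hat e=\hat\psi-\psi^0=(T\hat\psi-T\psi^0)+T\psi^0-\psi^0$. By (B.5) and Lemma 3(b),
$$|\hat e|\lesssim\varepsilon,\qquad[\hat e]\lesssim h+\xi. \tag{B.7}$$

**Step 3: (The nonnull coordinates)** For $k\ge N$, (B.5) shows that $\bar\psi^{(k)}=(\psi_1^{(k)},0)$ lies in $\mathcal F_0$. Write
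$$\bar\psi^{(k)}-T^{k-N}\bar\psi^{(N)}=\sum_{i=N}^{k-1}\big\{T^{k-1-i}\bar\psi^{(i+1)}-T^{k-1-i}(T\bar\psi^{(i)})\big\}.$$
By (B.6) and Lemma 3(c),
$$\|\psi^{(k)}-\hat\psi\|_\infty\lesssim\varrho^{k-N}+\sum_{i=N}^k\varrho^{k-i}\|\psi_2^{(i)}\|_\infty. \tag{B.8}$$

**Step 4: (The null coordinates)** Let $g^{(k)}$ be the function $g$ for $\psi=\psi^{(k)}$. For $k\ge N$, Lemma 2 and (B.5) give $|g^{(k)}|\lesssim\varepsilon$. If $c_1$ is large, every null coefficient therefore satisfies
$$\|\beta_{jl}^{(k)}\|_n\le\lambda/2,\qquad\|(\phi_j^{(k+1)}/\phi_j^{(k)})\,g^{(k)}_{jl}\|_n\le\lambda/4 .$$
By (B.4), $\|\beta_{jl}^{(k)}\|_n$ at least halves at each step. By (B.4) again,
$$\|\beta_{jl}^{(k+1)}\|_\infty\lesssim\|\beta_{jl}^{(k)}\|_n/\lambda\le2^{N-k}.$$
Since $\varrho>1/2$, (B.8) gives $\|\psi^{(k)}-\hat\psi\|_\infty\lesssim\varrho^{k-N}\lesssim n\varrho^k$. For $k<N$ the bound is trivial, because $n\varrho^k\ge1$. ∎

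### Proof of Theorem 2

We work in block 1 and drop its subscript. The quantities $m$, $I$, $J$ and $R$ are evaluated at $u$.

**Step 1: (A geometric series)** For $|t-u|\le Nh$ we have $\kappa(t)=1$ and $\|\hat e\|_{(t)}\lesssim\xi$. Apply Lemma 2 and (B.7) to the equation $S_n\{t;\hat\psi(t),\hat\psi\}=0$, and freeze the coefficients at $u$. This gives
$$\hat e(t)=R\,P\hat e(t)+(mJ)^{-1}\zeta(t)+O\{(Nh+\xi)\xi\}.$$
The remainder is $o\{(nh)^{-1/2}\}$. Since $\|R^k\|\lesssim\rho^k$ and $\rho^N\le1/n$, iterating $N$ times yields
$$\hat e(u)=\sum_{k<N}R^k(mJ)^{-1}P^k\zeta(u)+o\{(nh)^{-1/2}\}. \tag{B.9}$$

**Step 2: (Bias)** Split $\zeta=\zeta^0+\zeta^1$, where $\zeta^0(t)=n^{-1}\sum_iK_h(U_i-t)\,l_i'$. Each summand of $\zeta^1$ carries a factor $O(h)$, so $\zeta^1(t)$ has variance $O\{h^2/(nh)\}$. As $\Delta_c(t;t)=0$, Taylor's theorem gives
$$E\zeta^1(t)=\int K_h(t'-t)\,m(t')\,\Delta_c(t';t)\,dt'=h^2m\,\mathcal B_c(u)+o(h^2),$$
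uniformly for $|t-u|\le Nh$.

Each $P^k$ is an average, and $\sum_{k\ge0}R^kJ^{-1}=I^{-1}$. By Minkowski's inequality, the contribution of $\zeta^1$ to (B.9) is $h^2I^{-1}\mathcal B_c+o_p\{(nh)^{-1/2}\}$.

**Step 3: (Variance)** The contribution of $\zeta^0$ is
$$\frac1{nhm}\sum_i\mathbb K_N\Big(\frac{U_i-u}h\Big)l_i',\qquad\mathbb K_N=\sum_{k<N}K^{*(k+1)}R^kJ^{-1}. \tag{B.10}$$
Because $J^{-1}=\sum_s(1-r_s)v_sv_s^\top$, the function $\mathbb K_N$ converges in $L^1$ and $L^\infty$ to $\mathbb K=\sum_sK_{r_s}v_sv_s^\top$.

The summands of (B.10) are independent and centred. After scaling by $\sqrt{nh}$, the covariance tends to
$$m^{-1}\int\mathbb K\,I\,\mathbb K^\top=m^{-1}\sum_s\nu(r_s)v_sv_s^\top,$$
and the third absolute moments sum to $O\{(nh)^{-1/2}\}$. Lyapunov's theorem proves (i).

**Step 4: (The oracle)** Uniformly in $t\in[0,1]$ and $a$ near $\psi^0(t)$, the argument of Lemma 2 gives
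$$\ell_n''(t;a)=-(m\kappa I)(t)+O\{|a-\psi^0(t)|+h+\xi\},\qquad|\ell_n'\{t;\psi^0(t)\}|\lesssim\xi+|\mu(t)|.$$
So $\ell_n(t;\cdot)$ is uniformly strongly concave on a fixed ball, and
$$|\hat\psi_{\rm orc}-\psi^0|\lesssim\varepsilon. \tag{B.11}$$
Expanding the score equation at $u$ gives
$$\hat\psi_{\rm orc}(u)-\psi^0(u)=(mI)^{-1}\ell_n'\{u;\psi^0(u)\}+O\{(h+\xi)\xi\}.$$
As in Step 2, $\ell_n'\{u;\psi^0(u)\}-\zeta^0(u)$ has mean $O(h^2)$ and variance $O\{h^2/(nh)\}$. Thus the oracle has the representation (B.10), with $KI^{-1}=\sum_sKv_sv_s^\top$ in place of $\mathbb K_N$, up to a nonrandom $O(h^2)$ and a negligible remainder.

Subtracting and repeating Step 3 proves the limit in (ii). Its covariance is nonzero because some $r_s$ is positive, and $K_r$ has second moment $\mathcal K_2/(1-r)\ne\mathcal K_2$ for $r>0$.

**Step 5: (The function $\nu$)** Let $\hat K(\omega)=\int K(t)\cos(\omega t)dt$. By Plancherel's identity,
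$$\nu(r)=\frac1{2\pi}\int\hat K(\omega)^2\Big[1+\frac r{1-r}\{1-\hat K(\omega)\}\Big]^{-2}d\omega .$$
We have $1-\hat K(\omega)\gtrsim\min(\omega^2,1)$, so $\nu$ is strictly decreasing.

As $r\to1$, the range $|\omega|>1$ contributes $O\{(1-r)^2\}$. On the rest, substitute $\omega=t\sqrt{1-r}$. Dominated convergence gives
$$\frac{\nu(r)}{\sqrt{1-r}}\to\frac1{2\pi}\int(1+\mathcal K_2t^2/2)^{-2}dt=(8\mathcal K_2)^{-1/2}.\qquad∎$$

### Proof of Theorem 3

By symmetry, take the endpoint $u=0$. Let $\hat g(u)=S_n\{u;\hat\psi(u),\hat\psi\}$.

**Step 1: (The null score in the boundary layer)** Since $\alpha<1/3$, we have $\xi+Nh^2=o(h/N)$. By Lemma 2 and (B.7), uniformly on $[0,Nh]$,
$$\hat g=m(0)\chi+o(h/N),\qquad\chi=\kappa\,\{\mu J\psi^{0\prime}-J\hat e+M\,P\hat e\},$$
where $J$, $M$ and $\psi^{0\prime}$ are evaluated at 0. By (B.7), $|\chi|\lesssim\varepsilon$ and $[\chi]\lesssim h$.

Direct integration gives
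$$\int_0^{Nh}\kappa\mu=h^2\int_0^1\!\int_z^1tK(t)\,dt\,dz=\tfrac12\mathcal K_2h^2 .$$
Put $\bar e=\int_0^{Nh}\kappa\hat e$. By Fubini's theorem and the symmetry of $K$, we have $\int_0^{Nh}\kappa P\hat e=\bar e+O(h\xi)$. Indeed, the two integrals weight $\hat e$ differently only within $h$ of $Nh$, where $|\hat e|\lesssim\xi$. Therefore
$$\int_0^{Nh}\chi=\tfrac12\mathcal K_2h^2J\psi^{0\prime}-I\bar e+o(h^2).$$

Block 1 of $\hat g$ is zero, so block 1 of this integral is $o(h^2)$. Block 2 of both $\bar e$ and $\psi^{0\prime}$ is zero. Eliminating $\bar e_1$ gives
$$\int_0^{Nh}\chi_2=\tfrac12\mathcal K_2h^2\,G(0)\psi_1^{0\prime}(0)+o(h^2).$$
For a constant $B$, the range $[Bh,Nh]$ contributes $O(\rho^Bh^2)+o(h^2)$. Taking $B$ large shows that $|\chi_{jl}|\gtrsim h$ at some point of $[0,Bh]$. Since $[\chi]\lesssim h$, it follows that $|\hat g_{jl}|\gtrsim h$ on an interval $\mathcal I$ of length $\gtrsim h$. By Lemma 1, $\mathcal I$ contains $\gtrsim nh$ design points.

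**Step 2: (Repulsion)** Suppose that $\limsup_k\|\psi_2^{(k)}\|_\infty<c_3h$. By (B.8) and the envelope, $\|g^{(k)}-\hat g\|_\infty\lesssim c_3h$ for all large $k$. For small $c_3$ this gives $|g_{jl}^{(k)}|\gtrsim h$ on $\mathcal I$. Hence, for some $c_2>0$,
$$\|(\phi_j^{(k+1)}/\phi_j^{(k)})\,g_{jl}^{(k)}\|_n\ge2c_2h^{3/2}.$$
If $\lambda\le c_2h^{3/2}$, then (B.4) and $p'_\lambda\le\lambda$ imply $\|\beta_{jl}^{(k+1)}\|_n\ge2\|\beta_{jl}^{(k)}\|_n$ for all large $k$. The iterates are bounded, so this norm must be zero at some finite $k$. ∎

### Proof of Theorem 4

By Step 4 of the proof of Theorem 2, the local log-likelihood of the true submodel is uniformly strongly concave on a fixed ball. Its third derivatives are bounded there by the envelope. A Newton step therefore satisfies
$$|\tilde\psi_1-\hat\psi_{\rm orc}|\lesssim|\hat\psi_1-\hat\psi_{\rm orc}|^2.$$
By (B.7) and (B.11), the right side is $O(\varepsilon^2)$. ∎

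### Proof of Theorem 5

The map $\mathcal T$ is odd and order preserving, and $\mathcal T\theta(u)$ depends on $\theta$ only within $h$ of $u$.

Let $F(t)=E\{W\tanh(tW)\}/EX^2$. This function is odd, bounded, smooth, strictly increasing, and strictly concave on $[0,\infty)$. The conditional mean of the hidden sign is $\tanh(bW)$, so $F(b)=b$. Hence $F'(0)>1>F'(b)$. Fix $\rho\in(F'(b),1)$.

For a nonrandom $\theta$ with values in $[-\infty,\infty]$, Lemma 1 gives, uniformly in $u$,
$$\mathcal T\theta(u)=\frac{\int_0^1K_h(t-u)\,m(t)F\{\theta(t)\}dt}{\int_0^1K_h(t-u)\,m(t)dt}+O(\xi). \tag{B.12}$$
We apply this to $O(h^{-2})$ functions, so it holds for all of them with probability tending to one. Note that $\xi=o(h)$.

**Step 1: (Comparison with constants)** Iterates of $F$ from any positive start, including $\infty$, converge geometrically to $b$. So the sequences $t_{k+1}=F(t_k)+c\xi$ from $t_0=\infty$, and $t_{k+1}=F(t_k)-c\xi$ from $t_0=\eta$, both equal $b+O(\xi)$ at some step $N'\asymp\log n$.

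Comparing the last $N'$ iterations with the first sequence gives
$$\|\theta^{(k)}\|_\infty\le b+O(\xi)\qquad\text{for all }k\ge N'.$$
Comparing the first $N'$ iterations with the second sequence gives $\theta^{(N')}\ge b-O(\xi)$ on $|u-u^*|\le\eta-N'h$.

**Step 2: (A standing wave)** Let $\mathcal Af=K*F(f)$ on $\mathbb R$. For odd $f$ and $z\ge0$,
$$\mathcal Af(z)=\int_0^\infty\{K(z-t)-K(z+t)\}F\{f(t)\}dt,$$
and the kernel in braces is nonnegative. So $\mathcal A$ preserves order on $(0,\infty)$ among odd functions. Its iterates from $b\,{\rm sgn}$ are odd and nondecreasing in $z$. On $(0,\infty)$ they decrease to a solution of $q=\mathcal Aq$.

To see that $q\not\equiv0$, choose $\omega\in(0,\pi)$ with $F'(0)\hat K(\omega)>1$. Then choose $\epsilon_0\in(0,b)$ with $\hat K(\omega)F(t)\ge t$ on $[0,\epsilon_0]$. Let $f_0(z)=\epsilon_0\sin(\omega z)1\{|z|\le\pi/\omega\}$. On $[-\pi/\omega,2\pi/\omega]$ we have $f_0\ge\epsilon_0\sin(\omega\,\cdot)$. Therefore
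$$\mathcal Af_0\ge K*f_0/\hat K(\omega)\ge f_0\quad\text{on }(0,\infty),$$
and so $q\ge f_0$ there.

The limit $q(\infty)$ is a positive fixed point of $F$, and thus equals $b$. The derivative $q'=K*\{F'(q)q'\}$ is bounded, continuous and nonnegative. Its zero set is both open and closed, so $q'>0$.

Choose $z_0>1$ with $F'\{q(z_0-1)\}\le\rho$. For $z\ge z_0$ we have $b-q(z)\le\rho\{b-q(z-1)\}$, so $q$ approaches $\pm b$ exponentially fast. Finally, strict monotonicity gives
$$\Gamma(z):=\int tK(t)F\{q(z+t)\}dt>0\qquad\text{for all }z .$$

**Step 3: (Subsolutions)** For $s_-\in[u_-+\eta/2,\,u^*-\eta/2]$ and $s_+\in[u^*+\eta/2,\,u_+-\eta/2]$, let
$$\underline\theta(u)=\min\Big\{q\Big(\frac{u-s_-}h\Big),\,q\Big(\frac{s_+-u}h\Big)\Big\}-\sigma h .$$
We claim that, for a small fixed $\sigma>0$,
$$\mathcal T\underline\theta\ge\underline\theta+(1-\rho)\sigma h/2\quad\text{on }[0,1]. \tag{B.13}$$

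Suppose first that $u$ is farther than $\sqrt h$ from both $s_\pm$. Then $\underline\theta=\pm b-\sigma h+o(h)$ on the window at $u$. So $\mathcal T\underline\theta(u)=\pm b-F'(b)\sigma h+o(h)$, and (B.13) holds at $u$.

Suppose next that $|u-s_-|\le\sqrt h$, and put $z=(u-s_-)/h$. Here $m'(u)/m(u)\ge c_0$ for a constant $c_0>0$. Expanding (B.12) and using $q=\mathcal Aq$,
$$\mathcal T\underline\theta(u)=q(z)+h\,\frac{m'(u)}{m(u)}\Gamma(z)-\sigma h\int K(t)F'\{q(z+t)\}dt+o(h).$$
For $|z|\ge z_0$, the integral is at most $\rho$ and the term in $\Gamma$ is positive. For $|z|<z_0$, the term in $\Gamma$ dominates the integral term, provided that $\sigma F'(0)\le c_0\min_{|z|\le z_0}\Gamma(z)$. In both cases (B.13) holds at $u$. The neighbourhood of $s_+$ is the mirror image.

**Step 4: (Spreading)** Start from $s_\pm=u^*\pm\eta/2$. By Step 1 and $\xi=o(h)$, we have $\theta^{(N')}\ge\underline\theta$.

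Since $q'$ is bounded, moving $s_\pm$ outward by a small multiple of $h^2$ raises $\underline\theta$ by less than the margin in (B.13). By order preservation, the iterates stay above $\underline\theta$ while $s_\pm$ move outward at this speed. After $O(h^{-2})$ iterations they reach $u_-+\eta/2$ and $u_+-\eta/2$, and we then hold them fixed.

From then on, $\theta^{(k)}\ge b-2\sigma h$ on $[u_-+\eta,\,u_+-\eta]$. Step 1 supplies the upper bound. The statement for $-\theta$ follows because $\mathcal T$ is odd. ∎
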